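# Noisy Labels Do Help Contrastive Learning: Sharp Error Bounds for Joint Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to use noisy labels in contrastive learning is to add a supervised loss to the unsupervised one. Cui et al. (2023) bounded the linear probing error of this joint training and found that their bound is smallest when one of the two losses is dropped. We determine the worst-case behavior of the error itself. In their model, where noisy labels enter through posterior probabilities, we remove the additive noise term from the bound and prove a matching lower bound. We also find the exact mixing weight at which the leading-order excess error vanishes. We then treat labels that are drawn once and can be memorized. Here joint training corrects the noise without any spectral gap assumption, and its error can tend to zero while both pure methods keep a constant error. For two classes and a fixed noise rate, no denoising method improves on our guarantee except in its constants.

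## 1. Introduction

Contrastive learning depends on a rule for choosing positive pairs. Unsupervised methods pair two augmentations of one image (Chen et al., 2020), and supervised methods pair samples with equal labels (Khosla et al., 2020). When labels are unreliable, it is natural to use both rules, with weights $1-\theta$ and $\theta$.

Cui et al. (2023) analyzed this scheme for the spectral contrastive loss, with $r$ classes and symmetric noise of rate $\gamma$. Put $\alpha=(1-\frac{r}{r-1}\gamma)^2$. Their error bound is at least $2\theta(1-\alpha)$, however good the augmentations are, and it is minimized at $\theta=0$ or $\theta=1$. They concluded that designs such as denoising are needed. Since the theoretical comparison is between upper bounds, a question remains: *what is the true error of joint training, and can it be much smaller than that of both pure methods?*

Our answer uses three quantities: the probability $\delta$ that augmentation changes the label, the spectral gap $g$ of the augmentation graph at the feature dimension, and the effective weight $t=\theta\alpha/(1-\theta)$. We show that a linear probe on the jointly trained features performs a form of label propagation, with restart rate $t$. This gives control of the features at individual points, which eigenvalue estimates alone do not provide.

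Our contributions are the following.

- In the posterior model we prove the bound $\delta+4\delta/\max\{g,t\}$. As $\delta\to0$, it is within a factor of 8 of the worst case.
- We locate a phase transition. As $\delta\to0$, the worst-case error is $(1+o(1))\delta$ if and only if $\theta\ge1/(1+\alpha)$. Below this weight, and with no assumed gap, we determine the excess over $\delta$ within a factor of 2.
- For labels drawn once and suitably small $\theta$, we prove the bound $O(\delta/t)$ plus exponentially small terms. The gain over both pure methods can be arbitrarily large, and we give a lower bound that applies to all methods.

## 2. Related Works

**Spectral Theory of Contrastive Learning.** HaoChen et al. (2021) introduced the augmentation graph and proved an unsupervised bound of order $\delta/g$. Our first theorem uses their Rayleigh quotient argument, applied to a different operator. Cui et al. (2023) added a noisy label graph, and Sun et al. (2023) studied clean labels as a perturbation of the graph.

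**Contrastive Learning with Noisy Labels.** Xue et al. (2022) analyze a probe trained with noisy labels on unsupervised features. Cui et al. (2025) study noise tolerance of supervised contrastive losses. The closest later bound for joint training is Theorem 3.4 of Zhou et al. (2025). They build the label graph from labels of natural data and cancel the noise with a correction matrix. In dimension above $2r$, on graphs without expansion, their bound is $\widetilde O(\delta/\theta^2)$. We use no correction, allow dimension $r$, and obtain the first power of $1/\theta$.

**Graphs with Noisy Vertex Labels.** The propagation operator below is that of Zhou et al. (2004), in random walk normalization. Pukdee et al. (2023) and Oberman (2026) give error bounds for methods that propagate labels explicitly. The resolvent formula for eigenvectors of a rank-one update is classical (Golub, 1973), and Mahoney et al. (2012) relate locally biased eigenvectors to PageRank. Proposition 5.1 is a matrix version of this idea. Fichtenberger et al. (2025) show that a purpose-built algorithm can beat both the graph and the noisy labels when every class induces an expander. We study the contrastive loss itself and allow classes to split into arbitrarily many components.

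## 3. Preliminaries

**Notations.** A natural point $\bar x$ has label $y(\bar x)\in[r]$. Its views $x\sim\mathcal A(\cdot|\bar x)$ lie in a set $\mathcal X$ of size $n$ and have marginal law $w$, with all $w_x>0$. We work in $L^2(w)$. The projection onto constants is $J$, and $\mathcal H_0$ is the space of mean-zero functions.

For vector-valued $U,V$, put $\langle U,V\rangle=\sum_xw_xU(x)\cdot V(x)$, $\|V\|_2^2=\langle V,V\rangle$ and $\|V\|_\infty=\max_x|V(x)|$, where $|\cdot|$ is the Euclidean norm. We also regard $V:\mathcal X\to\mathbb R^q$ as a matrix with rows $V(x)$. It maps $\mathbb R^q$ to $L^2(w)$, with adjoint $V^*$ and operator norm $\|V\|$.

### 3.1. Spectral Contrastive Learning

Let $w_{xz}=\mathbb E_{\bar x}[\mathcal A(x|\bar x)\mathcal A(z|\bar x)]$. The Markov operator $K(x,z)=w_{xz}/w_x$ is positive semidefinite, with eigenvalues $1=\nu_1\ge\dots\ge\nu_n$. Put $L=I-K$.

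For a positive semidefinite Markov operator $M$ and $f:\mathcal X\to\mathbb R^k$, the spectral contrastive loss is
$$\mathcal L_M(f)=-2\langle f,Mf\rangle+\mathbb E_{x,z\sim w}(f(x)\cdot f(z))^2 .$$
It differs by a constant from $\|M-ff^*\|_{\rm HS}^2$ (HaoChen et al., 2021). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$. By the Eckart–Young theorem, every minimizer has the form
$$f=(\sqrt{\lambda_1}v_1,\dots,\sqrt{\lambda_k}v_k)\,O,\tag{1}$$
with orthonormal eigenfunctions $v_i$ and an orthogonal matrix $O$. In particular, the span $\mathcal F$ of the coordinates of $f$ contains every eigenfunction with eigenvalue above $\lambda_{k+1}$.

The linear probing error is
$$\mathcal E=\min_{B\in\mathbb R^{k\times r}}\Pr\big(\arg\max_j(f(x)B)_j\ne y(\bar x)\big),$$
with ties going to the smallest index. We assume $2\le r\le k<n$. All our statements about joint training hold for every minimizer.

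### 3.2. Noisy Label Learning

We adopt the deterministic, class-balanced scenario of Cui et al. (2023). Each view has a clean label $c(x)$, each class has mass $1/r$, and
$$\delta=\Pr(c(x)\ne y(\bar x)).$$
A noisy label equals the clean one with probability $1-\gamma$ and is otherwise uniform on the other classes. We assume $\gamma<(r-1)/r$ and write $a=1-\frac r{r-1}\gamma$, so that $\alpha=a^2$.

Let $P$ be the orthogonal projection onto functions of $c$. The centered label $Y(x)=e_{c(x)}-\mathbf 1/r$ takes values in $\mathbb V=\mathbf 1^\perp\subset\mathbb R^r$. It satisfies $\|Y\|_\infty\le1$, $rY^*Y=I$ on $\mathbb V$, and $rYY^*=P-J$. If $x,x'$ are independent views of the same natural point, then
$$\langle Y,LY\rangle=\Pr(c(x)\ne c(x'))\le2\delta.\tag{2}$$

## 4. Mathematical Formulations

### 4.1. Similarity Graphs for Averaged and Sampled Labels

Suppose each view carries a probability vector $\tilde\eta(x)$ over labels, and let $\tilde\pi=\mathbb E_w\tilde\eta$. Drawing a label and then two views with that label gives the Markov operator
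$$S=\sum_{j:\tilde\pi_j>0}\tilde\eta_j\tilde\eta_j^*/\tilde\pi_j .$$

**Averaged labels.** Here $\tilde\eta=aY+\mathbf 1/r$ is the posterior of the noisy label, so
$$S=\alpha P+(1-\alpha)J.$$
This is the model of Cui et al. (2023), and the identity is their Lemma 4.1. They normalize the label graph by the uniform measure and the augmentation graph by $w$. We use $w$ for both, so that the factorization problem is exactly the joint loss. For uniform $w$, our matrices and theirs coincide.

**Sampled labels.** The views are partitioned into annotation groups $G$, each contained in one class. A group may be a single view, or all views attributed to one image. Each group independently receives one noisy label $\tilde c$, and $\tilde\eta=e_{\tilde c}$. Then $S$ is the projection onto functions of $\tilde c$.

### 4.2. Similarity Graph for Joint Training

In both models, $(1-\theta)\mathcal L_K+\theta\mathcal L_S=\mathcal L_M$ with $M=(1-\theta)K+\theta S$. For $0<\theta<1$, its restriction to $\mathcal H_0$ is
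$$M=(1-\theta)(I+tH),\qquad H=\frac S\alpha-\frac Lt,\qquad t=\frac{\theta\alpha}{1-\theta}.$$
Since $S$ has rank at most $r$, we have $\lambda_{k+1}\le1-\theta$. Hence *every eigenfunction of $H$ with positive eigenvalue lies in $\mathcal F$.*

## 5. Theoretical Results

Section 5.1 describes the leading eigenfunctions. Section 5.2 treats averaged labels, and Section 5.3 treats sampled labels. All proofs are in Appendix A.

### 5.1. Eigenfunctions of the Joint Similarity Graph

Label propagation with restart rate $t$ is the Markov operator
$$R=(I+L/t)^{-1}=\frac t{1+t}\sum_{m\ge0}(1+t)^{-m}K^m .$$

**Proposition 5.1.** *Suppose $H=rUU^*-L/t$ for a mean-zero $U:\mathcal X\to\mathbb V$. Let the columns of $V$ be $q$ orthonormal eigenfunctions of $H$ with eigenvalues in $[1-\eta,1+\eta]$, where $\eta<1$. Put $W=\sqrt r\,U^*V$. Then some linear probe $F=fB$ satisfies*
$$F=\sum_{m\ge0}R^{m+1}UC_m,\qquad\|C_m\|\le\frac{\|W\|}{\sqrt{1-\eta}}\,\eta^m,$$
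*where $C_0$ is an orthogonal projection of rank $q$ on $\mathbb V$.*

When $q=r-1$ and $\eta$ is small, the leading term is the propagated label $RU$. The matrices $C_m$ may depend on the noise in a complicated way, but we need only their norms and the rank of $C_0$.

### 5.2. Error Bounds under Averaged Labels

**Theorem 5.2.** *Let $\hat y:\mathcal X\to[r]$ satisfy $\Pr(\hat y(x)\ne y(\bar x))\le\delta_u$ and $\Pr(\hat y(x)\ne c(x))\le\delta_s$. For $\theta\in[0,1]$ put*
$$\Gamma=\max\{(1-\theta)(1-\nu_{k+1}),\ \theta\alpha+(1-\theta)(1-\nu_{k+2-r})\}.$$
*Under averaged labels, if $\Gamma>0$, then*
$$\mathcal E\le\delta_u+\frac{4[(1-\theta)\delta_u+\theta\alpha\delta_s]}{\Gamma}.\tag{3}$$
*When $(1-\theta)\nu_k>0$, a probe with $\|B\|_F^2\le1/((1-\theta)\nu_k)$ achieves this bound.*

Taking $\hat y=c$ gives $\mathcal E\le\delta+4\delta/\max\{1-\nu_{k+1},t\}$.

For comparison, the bound of Cui et al. (2023, Theorem 5.5), for $k>r$ and $\rho>\max_{x,z}w_x/w_z$, is
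$$\frac{4(1-\theta)\delta_u+2\theta\alpha(1+\rho)\delta_s+2\theta(1-\alpha)}{1-\min\{\theta+(1-\theta)\nu_{k+1},\ \theta\alpha+(1-\theta)\nu_k,\ (1-\theta)\nu_{k+1-r}\}}+8\delta_u.\tag{4}$$
Let $A$ be the numerator in (3) and $b=\theta(1-\alpha)$. The fraction in (4) is at least $(A+2b)/(\Gamma+b)\ge\min\{A/\Gamma,2\}$. So whenever (4) is below 1, the bound (3) is smaller by at least $7\delta_u$. Moreover, (3) tends to zero with $\delta_u$ and $\delta_s$ at every noise rate, while (4) stays at least $2b$.

Proposition 5.1 gives a finer bound when $\delta$ is small.

**Theorem 5.3.** *Under averaged labels, let $0<\theta<1$ and $t'=t-6r\delta(1+2/t)$. If $t'>0$, then*
$$\mathcal E\le\delta\max\{1,1/t'\}.$$

To see how sharp these bounds are, fix $r$, $k$, $\gamma$, $\theta<1$ and $g\in[0,1)$. Define
$$\mathcal C(g,t)=\lim_{\delta_0\downarrow0}\ \sup\ \mathcal E/\delta,$$
where the supremum is over instances with $0<\delta\le\delta_0$ and $1-\nu_{k+1}\ge g$.

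**Theorem 5.4.** *Under averaged labels, let $p_*=\min\{1,\max\{g,t\}\}>0$. Then*
$$\frac{1+p_*}{2p_*}\ \le\ \mathcal C(g,t)\ \le\ \min\Big\{1+\frac4{p_*},\ \max\{1,1/t\}\Big\}.$$
*The lower bound holds even when $w$ is uniform and $c$ is the Bayes classifier.*

The two sides differ by a factor of at most 8. They show that
$$\mathcal C(g,t)=1\iff t\ge1\iff\theta\ge\frac1{1+\alpha}.$$
For $t\in(0,1)$ with $g\le t$, they give $\frac12(1/t-1)\le\mathcal C(g,t)-1\le1/t-1$.

### 5.3. Error Bounds under Sampled Labels

With averaged labels, $\theta=1$ already has error at most $\delta$ at every noise rate. That model therefore cannot express the memorization of wrong labels. With sampled labels, the features at $\theta=1$ are functions of the noisy label, and correcting it requires edges between annotation groups.

**Assumption 5.5.** There are $\omega\in[0,1)$ and $d\ge1$ such that, for every view $x$ and group $G$,
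$$\sum_{z\in G}K(x,z)\le\omega\,\mathbf 1[x\in G]+\frac{1-\omega}{d}.$$

Thus a step of the walk may stay in its own group with probability about $\omega$, and the rest of its mass is spread over at least $d$ groups. No spectral gap is implied: the assumption holds for any disjoint union of cliques of $d$ groups. Let $N=1/\sum_Gw(G)^2$ be the effective number of annotations. Averaging the assumption over $x$ gives $w(G)\le1/d$, so $N\ge d$.

**Theorem 5.6.** *There is an absolute constant $\kappa>0$ such that, under sampled labels and Assumption 5.5, if $0<\theta/(1-\theta)\le\kappa(1-\omega)$, then*
$$\mathbb E\,\mathcal E\le\frac{400\,\delta}{t}+3e^{-\kappa\alpha d}+4e^{-\kappa\alpha^2N/r^2}.$$

At the largest permitted weight, which does not depend on the noise rate, the first term is $O\big(\delta/(\alpha(1-\omega))\big)$. Neither pure method has such a guarantee, and no method has a substantially better one.

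**Theorem 5.7.** *Let $r=2$, $k\ge2$, $0<\gamma<1/2$, $\omega\in[0,1)$, $d\in\mathbb N$ and $\delta_0>0$. Consider sampled-label instances that satisfy Assumption 5.5 and $\delta\le\delta_0$. In both parts below, $N$ can be arbitrarily large.*

1. *There is an instance with $\mathcal E=1/2$ at $\theta=0$ and $\mathbb E\,\mathcal E\ge\gamma/3$ at $\theta=1$. If $k=2$, it also has $\mathbb E\,\mathcal E\ge\gamma/3$ whenever $\theta/(1-\theta)>2(1-\omega)$.*
2. *Put $\sigma=\gamma(1-\gamma)$. For every method that computes a $k$-dimensional representation from the augmentation graph and the noisy labels, there is an instance with*
$$\mathbb E\,\mathcal E\ge\frac13\max\Big\{\sigma\min\Big\{1,\frac{\delta_0}{2(1-\omega)}\Big\},\ \sigma^d\Big\}.$$

Fix $\gamma$ and $\omega$, and let $\delta_0\to0$ and $d\to\infty$. On the instances of part 1, the better pure method has error at least $\gamma/3$, while the error of joint training at a fixed interior weight tends to zero. Part 1 also shows that the range of weights in Theorem 5.6 is right up to a constant factor.

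By part 2, for two classes and fixed $\gamma$, the rate $\delta/(1-\omega)+e^{-\Theta(d)}$ is optimal up to constants, including the constant in the exponent. This covers methods that denoise first.

### 5.4. Discussions

The bound (4) favors unsupervised training once the noise rate passes a threshold. Section 5.2 shows that this threshold is a property of the bound. Averaged symmetric noise only rescales the supervised weight, so it moves the transition to $1/(1+\alpha)$ and leaves the attainable error unchanged.

With sampled labels there is a real trade-off. Too small a weight does not single out the class directions, and too large a weight memorizes. The useful range has width of order $1-\omega$. It is narrow when augmentations of different images rarely overlap, which is compatible with the small empirical gains reported by Cui et al. (2023).

Our results concern exact minimizers of the spectral loss on the full graph, with balanced classes and symmetric noise. We have not optimized the constants in Theorem 5.6, and we do not claim that its dependence on $\alpha$ and $r$ is optimal.

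## 6. Conclusion

We determined the worst-case error of joint training in the posterior model up to a constant factor, together with its exact transition point. For labels that are drawn once, we showed that joint training propagates them along the augmentation graph and thereby corrects them. It can therefore outperform both supervised and unsupervised contrastive learning by an arbitrarily large factor. The exact value of $\mathcal C(g,t)$ for $t<1$ remains open.

# Appendix

## A. Proofs

We use two elementary facts throughout. Markov operators do not increase $\|\cdot\|_\infty$. A score vector within distance less than $1/\sqrt2$ of $e_j$, or of $e_j-\mathbf 1/r$, has its unique maximum at $j$.

### A.1. Proof of Proposition 5.1

If $q=0$, take $F=0$ and $C_m=0$. Otherwise write $HV=VD$ with $D$ diagonal. This equation reads
$$(I+L/t)V=\sqrt r\,UW+V(I-D).$$
Apply $R$ and iterate. Since $\|I-D\|\le\eta<1$,
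$$V=\sqrt r\sum_{m\ge0}R^{m+1}UW(I-D)^m .$$
Also $W^\top W=D+V^*LV/t\succeq(1-\eta)I$. So $W$ is injective, and its pseudoinverse has $\|W^+\|\le(1-\eta)^{-1/2}$. Take $F=VW^+/\sqrt r$ and $C_m=W(I-D)^mW^+$. The columns of $V$ lie in $\mathcal F$ by Section 4.2, so $F$ is a linear probe. ∎

### A.2. Proof of Theorem 5.2

The constants have the top eigenvalue 1. Hence $\lambda_{k+1}$ is the $k$-th eigenvalue of $M=(1-\theta)K+\theta\alpha P$ on $\mathcal H_0$. There $K$ has eigenvalues $\nu_2,\nu_3,\dots$ and $P$ has rank $r-1$. Weyl's inequalities give
$$\lambda_{k+1}\le\min\{(1-\theta)\nu_{k+1}+\theta\alpha,\ (1-\theta)\nu_{k+2-r}\}=1-\theta+\theta\alpha-\Gamma<1.$$
In particular, $\mathcal F$ contains the constants.

The operator $Q=(1-\theta)L+\theta\alpha(I-P)$ is positive semidefinite. It vanishes on constants and equals $(1-\theta+\theta\alpha)I-M$ on $\mathcal H_0$. It therefore commutes with the projection $\Pi$ onto $\mathcal F$, and $Q\succeq\Gamma(I-\Pi)$.

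Let $\hat Y=e_{\hat y}$. As in (2), $\langle\hat Y,L\hat Y\rangle\le2\delta_u$. Also $\|(I-P)\hat Y\|_2^2\le\|\hat Y-e_c\|_2^2\le2\delta_s$. Thus
$$\|\hat Y-\Pi\hat Y\|_2^2\le\frac{2[(1-\theta)\delta_u+\theta\alpha\delta_s]}\Gamma .$$
By Markov's inequality, the probe $\Pi\hat Y$ disagrees with $\hat y$ on a set of mass at most twice this quantity. This proves (3). Finally, (1) gives $\Pi\hat Y=fB$ with $\|B\|_F^2\le\|\hat Y\|_2^2/\lambda_k=1/\lambda_k$, and $\lambda_k\ge(1-\theta)\nu_k$. ∎

### A.3. Proof of Theorem 5.3

We first bound the error of approximate label propagation.

**Lemma A.1.** *Let $v=Re_c$ and $\varepsilon\ge0$. Suppose $h:\mathcal X\to[r]$ satisfies $v_{h(x)}(x)\ge\max_jv_j(x)-\varepsilon$ for all $x$. If $t'=t-(2+t)\varepsilon>0$, then $\Pr(h(x)\ne y(\bar x))\le\delta/\min\{1,t'\}$.*

*Proof.* Call $x$ *moved* if $h(x)\ne c(x)$, and let $\iota(x)$ be the indicator of this event. Put $\psi=e_c-e_h$. Since $Lv=t(e_c-v)$,
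$$\langle\psi,Lv\rangle=t\,\mathbb E[\iota\,(1-v_c+v_h)]\ge t(1-\varepsilon)\,\mathbb E\iota .$$
Let $x,x'$ be independent views of one natural point, and mark values at $x'$ by primes. Then $\langle\psi,Lv\rangle=\frac12\mathbb E\Delta$ with $\Delta=(\psi-\psi')\cdot(v-v')$. For $\Delta_0=\Delta-2\varepsilon(\iota+\iota')$ we obtain
$$\tfrac12\mathbb E\Delta_0\ge t'\,\mathbb E\iota.\tag{5}$$

*Bounds for a pair.* Each $v(x)$ is a probability vector, so $v_j\le(1+\varepsilon)/2$ for $j\ne h$.

- If neither view is moved, then $\Delta=0$.
- If $c=c'$, then $\Delta=(v_{h'}-v_h)+(v'_h-v'_{h'})\le2\varepsilon$.
- If only $x$ is moved, then $\Delta=(v_c-v_h)+(v'_h-v'_c)\le\varepsilon+v'_h$.
- If both are moved, then $(\psi-\psi')\cdot v=v_c+(v_{h'}-v_h)-v_{c'}\le(1+3\varepsilon)/2$. By symmetry, $\Delta\le1+3\varepsilon$.

Hence $\Delta_0\le1$ always. Further, $\Delta_0\le0$ if $c=c'$ or neither view is moved, and $\Delta_0\le1/2$ if exactly one is moved and $h\ne h'$.

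*Bounds for a natural point.* Fix $\bar x$, with label $y$. Let $m_0,\dots,m_4$ be the probabilities that its view satisfies, respectively,
$$c=h=y,\qquad c=y\ne h,\qquad c=h\ne y,\qquad h=y\ne c,\qquad c,h,y\text{ distinct}.$$
Put $z=1-m_1-m_2\ge m_0+m_4$. Pairs containing a view of type 3 contribute at most $m_3$ to $\frac12\mathbb E[\Delta_0|\bar x]$. Among the other pairs, only the types $(1,2)$, $(1,4)$, $(2,4)$, $(0,4)$ and $(4,4)$ can contribute positively. Therefore
$$\tfrac12\mathbb E[\Delta_0|\bar x]\le m_3+m_1m_2+m_4\Big(m_1+m_2+\frac{m_0+m_4}2\Big)\le\Phi,$$
where $\Phi=m_1m_2+m_3+m_4(1-z/2)$.

Fix $0<p<\min\{1,t'\}$. Put $s=p(1-p)$ and $X=m_1m_2-p^2m_1-(1-p)^2m_2$. Expanding gives
$$(1-p)\big[p(m_1+m_2+m_4)-(m_2+m_3+m_4)\big]+\big[\Phi-p(m_1+m_3+m_4)\big]=X+m_4(s-z/2).\tag{6}$$
We claim that the right side is nonpositive. We have $X\le0$, because $m_1+m_2\le1$ and
$$(m_1+m_2)\big(p^2m_1+(1-p)^2m_2\big)-m_1m_2=\big(pm_1-(1-p)m_2\big)^2 .$$
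This settles the case $s\le z/2$. For the other case, write
$$X=\big(m_1-(1-p)^2\big)\big(m_2-p^2\big)-s^2 .$$
The two factors sum to $2s-z$, so $X\le z^2/4-sz$. As $m_4\le z$, the right side of (6) is at most $-z^2/4$.

Now average (6) over $\bar x$. The second bracket has nonnegative mean by (5). The first has mean $p\Pr(h\ne y)-\delta$, which must then be nonpositive. Let $p\uparrow\min\{1,t'\}$. ∎

*Proof of Theorem 5.3.* Put $\eta=2r\delta/t$. The hypothesis $t'>0$ implies $\eta<1/3$. We have $H=rYY^*-L/t\preceq I$. By (2), the form $L/t$ has trace at most $\eta$ on the $(r-1)$-dimensional range of $Y$. So $H$ has $r-1$ eigenvalues in $[1-\eta,1]$.

Apply Proposition 5.1 with $U=Y$. Here $C_0=I$ and $\|W\|\le1$, so
$$\|F-RY\|_\infty\le\eta(1-\eta)^{-3/2}\le3\eta/\sqrt2 .$$
Since $RY=Re_c-\mathbf 1/r$, the classifier $h=\arg\max F$ satisfies Lemma A.1 with $\varepsilon=3\eta=6r\delta/t$. ∎

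### A.4. Proof of Theorem 5.4

The upper bounds follow from Theorems 5.2 and 5.3. For the lower bound, first let $t<1$. Fix a rational $p$ with $\max\{g,t\}<p<1$, and let $\mu>0$ be small and rational.

*The instance.* The views form blocks $A_1,\dots,A_r$, $Z_1,Z_2$ and $O_1,\dots,O_{k-r}$. We set $c=j$ on $A_j$ and on $Z_j$. Each $Z_j$ has mass $\mu$. Each $O_i$ has mass $\mu^2$ and is divided equally among the classes. The masses of the $A_j$ are fixed by class balance, so $b=w(A_1)=w(A_2)\to1/r$ as $\mu\to0$. All masses are rational, so the blocks can be made of views of equal mass.

Views are always drawn uniformly within a block. The natural points are as follows.

- One has label 1 and mass $\mu/(1-p)$. Its view is in $Z_1$ with probability $1-p$ and in $A_2$ otherwise. A second point is defined with 1 and 2 exchanged.
- The remaining mass of $A_j$ comes from a point of label $j$ whose views all lie in $A_j$.
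- Each $O_i$ is generated by $r$ points of equal mass, one of each label.

For small $\mu$, $c$ is the Bayes classifier and $\delta=2\mu p/(1-p)+O(\mu^2)$. The graph has exactly $k$ components. The walk moves from $Z_1$ to $A_2$ with probability $p$, and back with probability $p'=p\mu/b$. So $\nu_{k+1}=1-p-p'\le1-g$. Take $\mu$ small enough that $p-p'>t$.

*The features.* We have $\lambda_k\ge(1-\theta)\nu_k=1-\theta$. Hence $\mathcal F$ lies in the span of the constants and the functions $v\in\mathcal H_0$ with
$$tPv-Lv=\tau v\quad\text{for some }\tau\in[0,t].\tag{7}$$
Exchanging classes 1 and 2, block by block and inside each $O_i$, commutes with $K$ and $P$. So we may take each such $v$ to be even or odd under this exchange.

Since $(1+\tau)v=(K+tP)v$, the function $v$ is constant on each of $A_1,A_2,Z_1,Z_2$. Put $u=v(A_1)$ and $z=v(Z_1)$. As $Pv$ has the same value on $A_1$ and $Z_1$, equation (7) gives
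$$\tau z+p\,(z-v(A_2))=\tau u+p'(u-v(Z_2)).$$
For even $v$ this forces $z=u$. For odd $v$ it forces $z=-\chi u$, where
$$\chi=\frac{p-p'-\tau}{p-p'+\tau}\in(0,1].$$

The odd solutions span at most one dimension. Otherwise, since $P$ has rank one on odd functions, their span would contain $v\ne0$ with $Pv=0$ and $\langle v,(tP-L)v\rangle\ge0$. Then $Lv=0$, so $v$ is a multiple of $\mathbf 1_{A_1\cup Z_2}-\mathbf 1_{A_2\cup Z_1}$. This contradicts $Pv=0$, because $b\ne\mu$.

*The error.* The features of $A_1,Z_2,Z_1,A_2$ therefore have the form
$$f_0+f_1,\qquad f_0+\chi f_1,\qquad f_0-\chi f_1,\qquad f_0-f_1 .$$
They lie on a line in this order, with classes $1,2,1,2$. Decision regions of a linear probe are convex, so one of these blocks is misclassified.

Relative to the Bayes classifier, this costs $\mu$ on a block $Z_j$, and at least $b-2\mu p/(1-p)\ge\mu$ on a block $A_j$. Thus $\mathcal E\ge\delta+\mu$, and $(\delta+\mu)/\delta\to(1+p)/(2p)$. Let $p\downarrow p_*$.

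If $t\ge1$, use the same instance with any rational $p\in(g,1)$. Since $c$ is the Bayes classifier, $\mathcal E\ge\delta$. ∎

### A.5. Proof of Theorem 5.6

We take $\kappa=10^{-12}$, although for the weight we use only $\theta/(1-\theta)\le10^{-4}(1-\omega)$. We may assume $\alpha d\ge10^4$, since otherwise the bound exceeds 1.

We use the following case of Pinelis (1994, Theorem 3.5). If a martingale in a Hilbert space starts at zero and has increments of norm at most $b_i$, then its final value has norm at least $u$ with probability at most $2\exp(-u^2/(2\sum_ib_i^2))$.

**Step 1: propagation spreads over many groups.** Put $\beta=t/(t+1-\omega)\le10^{-4}\alpha$. By Assumption 5.5 and positivity of $R$,
$$t\mathbf 1_G=R\big((1+t)I-K\big)\mathbf 1_G\ge(t+1-\omega)R\mathbf 1_G-(1-\omega)/d .$$
So $R\mathbf 1_G\le\beta\mathbf 1_G+(1-\beta)/d$. By induction, for $m\ge1$,
$$R^m\mathbf 1_G\le\beta^m\mathbf 1_G+(1-\beta^m)/d\le\beta\mathbf 1_G+1/d.\tag{8}$$

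**Step 2: a good event.** Let $\xi=e_{\tilde c}-\mathbf 1/r-aY$. Its values $\xi_G\in\mathbb V$ on the groups are independent and centered, with $|\xi_G|\le\sqrt2$. The covariance of $\xi_G$ is at most the diagonal matrix of its label probabilities. By (8) and class balance,
$$\mathbb E[\xi^*R\xi]=\sum_G\langle\mathbf 1_G,R\mathbf 1_G\rangle\operatorname{Cov}(\xi_G)\preceq\frac{\beta+1/d}{r}I\preceq\frac{2\cdot10^{-4}\alpha}{r}I .$$
Because $\|R\xi\|_\infty\le\sqrt2$, changing the label of $G$ changes $\xi^*R\xi$ by at most $4w(G)$ in Frobenius norm.

Put $u=10^{-5}\alpha/r$ and $\bar\xi=\sum_Gw(G)\xi_G=\tilde\pi-\mathbf 1/r$. Apply Pinelis' inequality to $\bar\xi$ and to the Doob martingale of $\xi^*R\xi$. Outside an event of probability at most $4e^{-u^2N/32}\le4e^{-\kappa\alpha^2N/r^2}$,
$$|\bar\xi|\le u,\qquad r\|\xi^*R\xi\|\le2.1\cdot10^{-4}\alpha.\tag{9}$$

Assume (9), so that every noisy class is nonempty. Let $\tilde Y=e_{\tilde c}-\tilde\pi$ and $\Sigma=r\tilde Y^*\tilde Y$ on $\mathbb V$. For a unit vector $z\in\mathbb V$,
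$$z^\top\Sigma z=1+r\sum_j\bar\xi_jz_j^2-r(\bar\xi\cdot z)^2 .$$
Hence $\|\Sigma-I\|\le2ru$ and $\|\Sigma^{\pm1/2}-I\|\le2ru$.

Put $U=\tilde Y\Sigma^{-1/2}/a$. On $\mathcal H_0$ we have $S=\alpha rUU^*$, and so $H=rUU^*-L/t$. Write $U=Y+\zeta$. Then
$$a\zeta=\xi+E,\qquad E=\tilde Y(\Sigma^{-1/2}-I)-\bar\xi .$$
Here $\|E\|_\infty\le4ru$ and $\sqrt r\|E\|\le\|I-\Sigma^{1/2}\|+\sqrt r\,u\le3ru$. With (9), this gives
$$\sqrt r\,\|R^{1/2}\zeta\|\le\sqrt{2.1\cdot10^{-4}}+3\cdot10^{-5}<1/60.\tag{10}$$

**Step 3: most class directions give eigenvalues near 1.** For a unit $\varphi\in\mathcal H_0$, put $\ell=\langle\varphi,L\varphi\rangle/t$. Then $\|R^{-1/2}\varphi\|_2^2=1+\ell$, so (10) gives $\sqrt r|\zeta^*\varphi|\le\sqrt{1+\ell}/60$. Also $\sqrt r|Y^*\varphi|=\|P\varphi\|_2\le1$. Expanding $r|U^*\varphi|^2$ yields
$$\big|\langle\varphi,H\varphi\rangle-\|P\varphi\|_2^2+\ell\big|\le(1+\ell)/20.\tag{11}$$
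In particular, $H\preceq1.05\,I$. Let $V$ be an orthonormal eigenbasis for the eigenvalues of $H$ that are at least $0.9$, and let $q$ be its size.

By (2), the form $\ell$ has trace at most $2r\delta/t$ on the range of $Y$. So at most $42r\delta/t$ of its eigenvalues there exceed $1/21$. On the span of its other eigenvectors, (11) gives $\langle\varphi,H\varphi\rangle\ge0.9$. By the min–max principle,
$$r-1-q\le42r\delta/t.\tag{12}$$

For a unit $\varphi$ in the span of $V$, (11) gives $0.9\le1.05-0.95\ell$, so $\ell<1/6$. Hence $\|W\|^2\le1.05+1/6$. Proposition 5.1 with $\eta=1/10$ provides a probe $F$ with $\|C_m\|\le1.2\cdot10^{-m}$ and
$$F-Y=\underbrace{(RY-Y)C_0-Y(I-C_0)}_{T_1}+\underbrace{\sum_{m\ge1}R^{m+1}YC_m}_{T_2}+\underbrace{\sum_{m\ge0}R^{m+1}\zeta C_m}_{T_3}.$$

**Step 4: the three terms.** The two parts of $T_1$ are pointwise orthogonal, and $(I-R)^2\preceq L/(4t)$. So (2) and (12) give
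$$\|T_1\|_2^2\le\frac\delta{2t}+\frac{r-1-q}r\le\frac{43\delta}t .$$
Next, $\|T_2\|_\infty\le1.2/9<0.14$.

For $T_3$, define the deterministic weights $b_m(x,G)=\min\{R^m\mathbf 1_G(x),1/d\}$. They satisfy $\sum_Gb_m(x,G)^2\le1/d$. Call $x$ *typical* if
$$\Big|\sum_Gb_m(x,G)\xi_G\Big|\le\frac{a\sqrt m}8\quad\text{for all }m\ge1.$$
By Pinelis' inequality, the unconditional probability that a given $x$ is not typical is at most
$$\min\Big\{1,\sum_{m\ge1}2e^{-\alpha md/256}\Big\}\le3e^{-\alpha d/256}.$$

By (8), $R^m\xi(x)$ differs from the weighted sum above only in the group of $x$, and by at most $\sqrt2\beta$. Also $\sqrt2\beta+\|E\|_\infty\le a/100$. So on the event (9), every typical $x$ has
$$|T_3(x)|\le1.2\sum_{m\ge0}10^{-m}\Big(\frac1{100}+\frac{m+1}8\Big)<0.2 .$$

Since $1/3+0.14+0.2<1/\sqrt2$, the probe predicts $c(x)$ at every typical $x$ with $|T_1(x)|\le1/3$. The set where $|T_1|>1/3$ has mass at most $387\delta/t$. Therefore
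$$\mathbb E\,\mathcal E\le\delta+387\delta/t+3e^{-\alpha d/256}+4e^{-\kappa\alpha^2N/r^2}.$$
As $t\le1$, the theorem follows. ∎

### A.6. Proof of Theorem 5.7

Take $n$ views of equal mass, each its own group, so that $N=n$. Divide them into cliques of size $d$. Let $Q$ be a symmetric stochastic matrix with entries at most $1/d$.

Attach to each view $x$ two natural points with label $c(x)$. The first has mass $\omega/n$, and its only view is $x$. The second has mass $(1-\omega)/n$, and its view has law $Q(x,\cdot)$. Then
$$K=\omega I+(1-\omega)Q^2,$$
and Assumption 5.5 holds. Let $Q_0$ average over each clique. Below, $n\to\infty$ through values with the required divisibility.

**Part 1.** Give each clique a single class. Arrange the cliques into $k$ equal clusters, each with half of its cliques in either class. Let $Q_1$ average over each cluster, and put $Q=(1-\epsilon)Q_0+\epsilon Q_1$ with $\epsilon=\min\{\delta_0,\gamma/10\}$. Then $\delta\le\epsilon$.

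The clusters are the $k$ components of the graph. At $\theta=0$, every minimizer is constant on each cluster, so $\mathcal E=1/2$.

With probability $1-o(1)$, each of the four sets $\{c=i,\tilde c=j\}$ has mass at least $\gamma/2-o(1)$. A classifier that is constant on one noisy class then has error at least $\gamma/2-\epsilon-o(1)\ge2\gamma/5-o(1)$. It suffices to show that every probe is of this kind in the remaining cases. At $\theta=1$ this holds because $f$ is a function of $\tilde c$.

Now let $k=2$ and $s=\theta/((1-\theta)(1-\omega))>2$. Let $u$ be the centered indicator of a noisy class, scaled to unit norm. The operator $Q^2+s\,uu^*$ on $\mathcal H_0$ has top eigenvalue $\lambda\ge s>2$, and its other eigenvalues are at most 1. So $\mathcal F$ is spanned by the constants and the top eigenfunction
$$v=u+\sum_{m\ge1}\lambda^{-m}Q^{2m}u .$$
The oscillation of the sum is at most $1/(\lambda-1)<1$ times that of $u$. Hence all values of $v$ on one noisy class exceed all its values on the other. Every probe thresholds $v$, so it is constant on at least one noisy class.

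**Part 2.** Let $Q=Q_0$, and start with half of the cliques in each class. Choose disjoint pairs of sets of size $h$, the two sets of a pair lying in opposite classes, which together cover a fraction $\epsilon$ of the views. For each pair, toss a fair coin to decide whether to exchange its two labels. The classes stay balanced, and the graph does not depend on the coins. We use two choices.

- The sets are cliques. Then $h=d$, $\epsilon=1$ and $\delta=0$.
- The sets are single views. Then $h=1$ and $\delta\le2\epsilon(1-\omega)$. We take a rational $\epsilon\in[\frac34\epsilon_0,\epsilon_0]$, where $\epsilon_0=\min\{1,\delta_0/(2(1-\omega))\}$.

Call a pair *blind* if all of its $2h$ noisy labels equal 1. This has probability $\sigma^h$ for either value of its coin. Condition on all noisy labels and on any randomness of the method. The representation is then fixed, while the coins of blind pairs remain fair and independent.

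Fix a classifier. Its error on the natural points attached to a blind pair depends only on that pair's coin, lies in $[0,2h/n]$, and has mean $h/n$. By Hoeffding's inequality, the total over blind pairs falls more than $z$ below its mean with probability at most $e^{-z^2n/h}$.

By Sauer's lemma, linear probes on the fixed representation induce at most $(n+1)^k$ classifiers. The expected number of blind pairs is $\epsilon n\sigma^h/(2h)$. A union bound with $z=n^{-1/4}$ therefore gives
$$\mathbb E\,\mathcal E\ge\epsilon\sigma^h/2-o(1),$$
where the expectation includes the coins. Some value of the coins attains at least this average. For large $n$, the two choices above give the two terms of the claimed bound. ∎
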